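# M-Best-Diverse Labelings beyond Node-Wise Diversity: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study joint inference of $M$ diverse low-energy labelings in a graphical model. For submodular energies, Kirillov et al. solved this problem exactly for a large class of node-wise diversity measures. Many measures of interest are not node-wise, among them saturating distances, intersection over union and determinants. We classify all measures that depend continuously on the joint label statistics of the $M$ labelings. For each fixed $M$ and each such measure, either one algorithm based on linear programming solves every instance, or the problem is NP-hard. We then characterize, by two explicit inequalities, the measures of node statistics that can be added to the class of Kirillov et al. without losing tractability. Finally, consider any strictly increasing, continuously differentiable function of the Hamming distance, summed over pairs of labelings. For every $M\ge3$ we show that this measure is NP-hard to optimize unless the function is affine.

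## 1 Introduction

MAP-inference returns one labeling of minimal energy. When the model is imperfect, a short list of different good labelings is more useful, since a user or a later stage can choose among them [1]. Inferring the list jointly gives better results than building it greedily [12]. Kirillov et al. [13] showed that joint inference is tractable for submodular energies under a condition on the diversity measure: the optimal labelings can be ordered, and the ordered problem is again submodular.

Their result requires the diversity to be a sum over nodes. Such a measure, if permutation invariant, counts how many labelings disagree at a node but cannot tell *which* of them disagree. For two labels and even $M$, the Hamming diversity is maximized by $M/2$ copies of one labeling and $M/2$ copies of its complement. Richer measures help the greedy method [17], and the joint formulation of [12, 13] allows them. We ask for which of them joint inference remains tractable.

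**Our contributions.**

- We prove a dichotomy for all continuous measures of joint label statistics (Theorem 1). If a natural relaxation is tight on all instances, the problem is polynomial. A single instance with a gap makes it NP-hard. Neither permutation invariance nor submodularity is assumed.
- We determine which measures of node statistics can be combined with the node-wise measures of [13] (Theorem 2). The ordering property, which is sufficient in [13], turns out to be necessary. The tractable class contains measures that are neither node-wise nor convex.
- We prove NP-hardness for saturating distances, intersection over union and determinants (Corollary 3). For every $M\ge3$, the Hamming distance is essentially the only tractable member of a natural family of pairwise measures (Theorem 3).

**Related work.** Faster algorithms for node-wise measures are given in [14], and in [3, 11] for diverse minimum cuts. For minimum cuts, maximizing the smallest pairwise distance is NP-hard [3] and has a parameterized algorithm [5]. General functions of joint label counts were used as diversity measures in [6], for graphs of bounded cliquewidth. We know of no classification of nonlinear measures on general graphs.

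For sums of local terms from a finite language, Thapper and Živný [18] proved that either the basic LP relaxation is tight or the problem is NP-hard. This covers a fixed linear measure. It does not cover a nonlinear one, which involves all nodes and occurs only once in the objective. Global cardinality constraints are classified in [2] for satisfaction problems, with the cardinalities given in the input. Integrality gaps have been converted into hardness under the Unique Games Conjecture [7] and, with global constraints, under the Small-Set Expansion Hypothesis [9]. Our reduction concerns exact optimization and needs no such conjecture.

We borrow several ideas. Graph covers realize relaxed solutions [20]. Broken symmetry is a source of hardness [7, 19]. Subtracting a graph from a complete graph turns cut maximization into minimization [8]. We also use threshold rounding [15] and the merging of variables to pass from optimal values to solutions [4].

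**Organization of the paper.** Section 2 defines the problem and its relaxation. Section 3 states the two classifications. Section 4 applies them to particular measures, and Section 5 concludes. The supplementary material contains the proofs.

## 2 Preliminaries

**Energy minimization.** Each node $v\in\mathcal V$ takes a label $y_v\in L=\{0,\dots,\ell\}$, where $\ell\ge1$. The energy is $E(\boldsymbol y)=\sum_{f\in\mathcal F}\theta_f(y_f)$. A factor $f$ is a tuple of distinct nodes, and its potential $\theta_f$ is a table of rational numbers. Several factors may share the same nodes. A function $\theta$ is *submodular* if
$$\theta(a\wedge b)+\theta(a\vee b)\le\theta(a)+\theta(b),$$
where $\wedge$ and $\vee$ are the coordinate-wise minimum and maximum. Let $\Gamma_{\rm sub}$ be the class of all submodular potentials, and $\Gamma_2$ the class of unary and pairwise ones.

**Node-wise diversity.** A tuple $\{\boldsymbol y\}=(\boldsymbol y^1,\dots,\boldsymbol y^M)$ gives each node a *pattern* $x_v=(y_v^1,\dots,y_v^M)\in D=L^M$. Let $O\subseteq D$ be the set of ordered patterns, those with $x^1\le\dots\le x^M$. The map $\mathrm{sort}:D\to O$ sorts the entries of a pattern.

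A node-wise measure is a sum $\sum_v\Delta_v(x_v)$. Let $\mathcal K$ be the class of permutation invariant functions $\Delta:D\to\mathbb Q$ with
$$\Delta(a)+\Delta(b)\le\Delta(a\wedge b)+\Delta(a\vee b)\qquad\text{for all }a,b\in O.\tag{1}$$
This is the class treated in [13]. It contains the Hamming diversity [13, Corollary 2]. For two labels it contains every permutation invariant function.

**Global diversity.** Write $\mathcal P(X)$ for the set of probability distributions on $X$, and $\delta_x$ for a point mass. An instance specifies a nonempty list $\mathcal S$ of *probes*. A probe is an $r$-tuple of distinct nodes and may be listed several times. The *profile* of a tuple of labelings is
$$p(\{\boldsymbol y\})=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\delta_{x_s}\in\mathcal P(D^r),\qquad x_s=(x_v)_{v\in s}.$$
A *global diversity measure* is any continuous function $\Phi:\mathcal P(D^r)\to\mathbb R$.

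For $r=1$ and $\mathcal S=\mathcal V$, the profile determines all areas and overlaps. In particular, it determines the normalized Hamming distances $d_{ij}(p)=p\{x:x^i\ne x^j\}$. For $r=2$, with edges as probes, it records segment boundaries and label transitions.

The problem $\mathrm{Div}(\Gamma,\mathcal D,\Phi)$ is to minimize
$$E^M(\{\boldsymbol y\})=\sum_{i=1}^M E(\boldsymbol y^i)-\sum_{v\in\mathcal V}\Delta_v(x_v)-\lambda\,\Phi\big(p(\{\boldsymbol y\})\big),\tag{2}$$
given potentials $\theta_f\in\Gamma$, node-wise measures $\Delta_v\in\mathcal D$, the probes, and a rational $\lambda\ge0$. The classes $\Gamma$ and $\mathcal D$ consist of rational tables and are closed under multiplication by nonnegative rationals. We require that $\Gamma$ contain the potential $|y_u-y_v|$. The choice $\mathcal D=\{0\}$ leaves $\Phi$ as the only diversity term.

The parameters $L$, $M$, $r$ and $\Phi$ are fixed. Algorithms may evaluate $\Phi$ and compare objective values at unit cost. If $\Phi$ takes rational, polynomial-time computable values at rational points, this is ordinary polynomial time. Hardness is with respect to polynomial-time Turing reductions, and our reductions never evaluate $\Phi$.

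**The relaxation.** Put $\Theta_f(x_f)=\sum_i\theta_f(y_f^i)$. A *relaxed point* $\mu$ consists of distributions $\mu_v$, $\mu_f$ and $\mu_s$ on the patterns of each node, factor and probe. The marginal of $\mu_f$ or $\mu_s$ at any of its nodes $v$ must equal $\mu_v$. The value of $\mu$ is
$$J(\mu)=\sum_f\langle\Theta_f,\mu_f\rangle-\sum_v\langle\Delta_v,\mu_v\rangle-\lambda\,\Phi\Big(\frac1{|\mathcal S|}\sum_s\mu_s\Big).\tag{3}$$
Always $\min J\le\min E^M$. An instance has a *gap* if this inequality is strict. A problem is *tight* if none of its instances has a gap.

## 3 M-Best-Diverse Labelings for Global Measures

**The dichotomy.** The function $J$ need not be convex. However, it becomes linear once the profile is fixed, and a tuple of labelings has only polynomially many possible profiles.

**Lemma 1.** *If $\mathrm{Div}(\Gamma,\mathcal D,\Phi)$ is tight, an optimal tuple can be found by solving polynomially many linear programs of polynomial size.*

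For the converse, we take many symmetric copies of an instance with a gap and let all copies of a node attract each other weakly. The gap forces the optimum to break the symmetry. Weakening some of the attractions then has the effect of repulsion, which lets us encode Max-Cut.

**Lemma 2.** *If some instance of $\mathrm{Div}(\Gamma,\mathcal D,\Phi)$ has a gap, the problem is NP-hard.*

Together the two lemmas give our first main result.

**Theorem 1.** *For every continuous $\Phi$, the problem $\mathrm{Div}(\Gamma,\mathcal D,\Phi)$ is solvable in polynomial time if it is tight, and is NP-hard otherwise.*

**Ordered solutions.** From now on $r=1$. All hardness results below hold even if every node is probed exactly once.

A permutation $\pi$ of the $M$ labelings acts on profiles, and so does the map $\mathrm{sort}$. For $q\in\mathcal P(O)$ put
$$\hat\Phi(q)=\max_\pi\Phi(\pi q).$$
If $\Phi$ is permutation invariant, then $\hat\Phi$ is its restriction to $\mathcal P(O)$.

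We consider two conditions. The first says that ordering the labelings loses no diversity:
$$\Phi(p)\le\hat\Phi(\mathrm{sort}\,p)\qquad\text{for all }p\in\mathcal P(D).\tag{4}$$
The second is a nonlinear form of (1). For every random pair $(a,b)$ of ordered patterns, with $[a]$ denoting the distribution of $a$,
$$2\,\hat\Phi\Big(\frac{[a]+[b]}2\Big)\le\hat\Phi([a\wedge b])+\hat\Phi([a\vee b]).\tag{5}$$

**Lemma 3.** *If (4) and (5) hold, then $\mathrm{Div}(\Gamma_{\rm sub},\mathcal K,\Phi)$ is tight. Moreover, every instance has an optimal tuple that is ordered after renumbering its labelings.*

**Lemma 4.** *If (4) or (5) fails, then some instance of $\mathrm{Div}(\Gamma_2,\mathcal K,\Phi)$ has a gap.*

With Theorem 1 we obtain an explicit classification.

**Theorem 2.** *If $\Phi$ satisfies (4) and (5), then (2) can be minimized in polynomial time for all submodular potentials and all node-wise measures from $\mathcal K$. Otherwise this problem is NP-hard, already for pairwise submodular energies.*

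Two special cases show where the boundary lies. A symmetric matrix $H$ is *copositive* if $z^\top Hz\ge0$ for all $z\ge0$.

**Corollary 1.** *Let $L=\{0,1\}$, and let $t_k$ be the fraction of probes at which at least $k$ labelings take the label $1$. Let $\Phi=G(t_1,\dots,t_M)$ with $G$ twice continuously differentiable. Then (4) and (5) hold if and only if the Hessian of $G$ is copositive whenever $1\ge t_1\ge\dots\ge t_M\ge0$.*

A convex $G$ could also be handled by enumerating its linearizations, as in convex combinatorial optimization [16]. Copositivity is strictly weaker than convexity.

**Corollary 2.** *A concave, permutation invariant $\Phi$ satisfies (4) and (5) if and only if it is node-wise, that is $\Phi(p)=\langle\Delta,p\rangle$, with $\Delta$ satisfying (1).*

So among concave, permutation invariant measures of node statistics, the class of [13] cannot be enlarged unless P = NP.

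Without the terms from $\mathcal K$, conditions (4) and (5) are still sufficient for tractability, but they are no longer necessary. For example, take two labels, $M=3$ and $\Phi=d_{12}+d_{13}$. Condition (4) fails at $p=\frac12(\delta_{100}+\delta_{011})$. Yet for $\mathcal D=\{0\}$, complementing $\boldsymbol y^1$ makes (2) submodular.

## 4 Evaluation of Particular Measures

We now take $\mathcal D=\{0\}$, so $\Phi$ is used alone. By Theorem 1, one instance with a gap suffices to prove hardness.

### 4.1 Measures that reward distinct labelings

A single node, with its label restricted to $\{0,1\}$, already gives a useful test.

**Corollary 3.** *If the maximum of $\Phi$ over $\mathcal P(\{0,1\}^M)$ is not attained at a point mass, then $\mathrm{Div}(\Gamma_2,\{0\},\Phi)$ is NP-hard.*

Such a point mass describes at most two different labelings. For every $M\ge3$ the corollary therefore applies to the following measures.

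- **Saturating distances** $\sum_{i<j}g(d_{ij})$, where $g$ is nondecreasing, concave and not affine. An example is $g(d)=\min(d,\rho)$ with $0<\rho<1$. Averaging a best point mass over all permutations strictly increases the value.
- **Determinants** $\det(e^{-\gamma d_{ij}})_{i,j}$ with $\gamma>0$, as used in determinantal point processes. The value is zero at point masses and positive at the uniform profile.
- **Intersection over union**, in the form $\sum_{i<j}d_{ij}/(u_{ij}+\eta)$. Here $u_{ij}$ is the area of the union of the two foregrounds, and $\eta>0$ is small. Point masses give at most $M^2/4$, while $M$ disjoint foregrounds of equal area give nearly $\binom M2$.
- **The smallest distance** $\min_{i<j}d_{ij}$, in agreement with [3].

### 4.2 Functions of the pairwise distances

**Theorem 3.** *Let $g:[0,1]\to\mathbb R$ be strictly increasing and continuously differentiable, and let $\Phi=\sum_{i<j}g(d_{ij})$. The problems $\mathrm{Div}(\Gamma_2,\{0\},\Phi)$ and $\mathrm{Div}(\Gamma_{\rm sub},\{0\},\Phi)$ are polynomial if*

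1. *$M=2$ and $g$ is convex, or*
2. *$M\ge3$ and $g$ is affine.*

*In all other cases with $M\ge2$ they are NP-hard.*

For instance, squaring the distances keeps the problem tractable for two labelings and makes it NP-hard for three.

## 5 Conclusions

For every continuous measure of joint label statistics, exact joint inference is either achieved by one relaxation or is NP-hard. For extensions of the class of [13], the boundary is given by (4) and (5). Theorem 3 gives a formal reason for the special role of the Hamming distance.

The results have limits. The exponent of the running time depends on $M$, $|L|$ and $r$. Discontinuous measures, such as label costs, are not covered. For arbitrary $\Gamma$ and $\mathcal D$ we give no finite test of tightness. The best approximation guarantees for the hard measures remain open.

# Supplementary Materials

We write $[\![A]\!]$ for the indicator of a statement $A$.

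*Proof of* **Lemma 1.** At most $(|\mathcal S|+1)^{|D|^r}$ profiles $p$ have all entries in $\frac1{|\mathcal S|}\mathbb Z$. For each of them, minimize (3) subject to $\frac1{|\mathcal S|}\sum_s\mu_s=p$. This is a linear program. The smallest value found lies between $\min J$ and $\min E^M$, so by tightness it equals $\min E^M$.

The same method computes the optimum under any set of constraints $x_u=x_v$, if we add the equations $\mu_u=\mu_v$. The value found is clearly at most the constrained optimum. For the reverse inequality, replace each constraint by a potential $C|y_u-y_v|$. For large $C$, the optimum of this new instance is the constrained optimum. A relaxed point with $\mu_u=\mu_v$ extends to the new instance at no cost, so tightness gives the claim.

To find a solution, maintain a partition of $\mathcal V$ such that some optimal tuple has a constant pattern on every class. Start from singletons. While there are more than $|D|$ classes, two of them share a pattern in that tuple. We can therefore find, by testing all pairs, two classes whose merging preserves the optimal value. Once at most $|D|$ classes remain, enumerate their patterns. $\square$

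*Proof of* **Lemma 2.**

*Step 1: the source problem.* Given integer weights $w_{ab}$ on the pairs of $\{1,\dots,m\}$, it is NP-hard to decide whether some cut has negative weight. We reduce from the question whether a graph on $n$ vertices has a cut with more than $B$ edges [8]. Give its edges weight $-1$. Add two terminals, join each of them to every original vertex with weight $n$, and join them to each other with weight $B-n^2$.

A cut that separates the terminals has weight $B$ minus the number of original edges it cuts. A cut that separates a set $U$ from both terminals has weight at least $2n|U|-n|U|\ge0$. This proves the claim.

*Step 2: constants.* Fix an instance with a gap, and let $E^*$ be its optimum. Rational points are dense among relaxed points, and $J$ is continuous. Hence there are a rational relaxed point $\mu$ and a rational $\gamma>0$ with $J(\mu)\le E^*-2\gamma$.

The relaxed points with $J\le E^*-\gamma$ form a compact set. None of them has point masses at all nodes, since it would then be a tuple of labelings. By compactness there is a rational $\beta>0$ such that
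$$J(\mu')\le E^*-\gamma\ \Longrightarrow\ \text{some }\mu'_v\text{ gives mass at least }\beta\text{ to each of two patterns.}\tag{6}$$

*Step 3: a symmetric cover.* In this step $f$ ranges over both factors and probes. Let $k$ be a common denominator of the entries of $\mu$. Choose lists $z_v(1),\dots,z_v(k)$ and $z_f(1),\dots,z_f(k)$ with empirical distributions $\mu_v$ and $\mu_f$. Since the marginals agree, for each $v\in f$ there is a permutation $\pi_{fv}\in S_k$ with $z_f(j)_v=z_v(\pi_{fv}(j))$ for all $j$.

The cover has nodes $(v,g)$ with $g\in S_k$. For each $f$ and $g$, it has a copy of $f$ on the nodes $(v,\pi_{fv}g)$, $v\in f$. Each node $(v,g)$ carries the measure $\Delta_v$. The cover has two properties.

- The maps $(v,g)\mapsto(v,gh)$, $h\in S_k$, are automorphisms. They act transitively on the copies of each $v$.
- The assignment $x_{(v,g)}=z_v(g(1))$ has empirical distribution $\mu_v$ on the copies of $v$, and $\mu_f$ on the copies of $f$.

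Take $N=\lceil m/\beta\rceil$ disjoint copies of the cover, called *blocks*. Each original node now has $K=N\cdot k!$ copies, which form its *fiber*. Divide all potentials and node-wise measures by $K$, and keep $\lambda$. For any assignment $x$ of patterns, the empirical distributions over copies form a relaxed point $\mu(x)$ of the original instance. The objective of the new instance is $J(\mu(x))$.

*Step 4: weak attraction.* Put $\kappa=\gamma/(|\mathcal V|M\ell K^2)$. Add the potential $\kappa|y_u-y_{u'}|$ for every pair $u,u'$ in a common fiber, and call the resulting objective $H$. The added terms contribute between $0$ and $\gamma$. Hence every minimizer $x$ of $H$ satisfies
$$J(\mu(x))\le H(x)\le J(\mu)+\gamma\le E^*-\gamma.$$
Fix one minimizer. By (6), there are a node $v$ and patterns $\xi\ne\xi'$ such that each of them occurs in the fiber of $v$ within at least $\beta N\ge m$ blocks.

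Let $u_a$ be the node $(v,\mathrm{id})$ in block $a$, for $a=1,\dots,m$. Given any $U\subseteq\{1,\dots,m\}$, greedily choose $m$ distinct blocks so that the $a$-th contains, in the fiber of $v$, the pattern $\xi$ if $a\in U$ and the pattern $\xi'$ otherwise. The objective $H$ is invariant under permutations of blocks and under automorphisms of single blocks. Therefore
$$\text{for every }U,\text{ some minimizer of }H\text{ has }x_{u_a}=\xi\text{ for }a\in U\text{ and }x_{u_a}=\xi'\text{ for }a\notin U.\tag{7}$$

*Step 5: the reduction.* Put $\varepsilon=\kappa/(1+\max|w_{ab}|)$. Change the coefficient of the attraction between $u_a$ and $u_b$ to $\kappa+\varepsilon w_{ab}$. This coefficient is positive, so we still have an instance of $\mathrm{Div}(\Gamma,\mathcal D,\Phi)$, and its size is polynomial. Its objective is $H+\varepsilon W$, where
$$W(x)=\sum_{a<b}w_{ab}\|x_{u_a}-x_{u_b}\|_1=\sum_{i=1}^M\sum_{l=1}^{\ell}\mathrm{cut}_w\{a:x^i_{u_a}\ge l\}.$$
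If a negative cut exists, then (7) gives $\min(H+\varepsilon W)<\min H$. Every optimal tuple then has $W<0$, so one of its $M\ell$ level sets is a negative cut.

The reduction does not know $v$, so it tries each of the constantly many original nodes. It accepts if a level set of a returned tuple is a negative cut. $\square$

*Proof of* **Lemma 3.** To *uncross* a distribution on a lattice is to replace a part $t(\delta_a+\delta_b)$ of it by $t(\delta_{a\wedge b}+\delta_{a\vee b})$. We first establish three facts.

*(a) Uncrossing does not decrease $\hat\Phi$.* Let $q=q_0+t(\delta_a+\delta_b)$ with $q_0\ge0$. Apply (5) to a random pair that equals $(a,b)$ with probability $2t/k$, and otherwise has two equal components drawn from the remaining mass of $q$. Repeating this $k$ times gives
$$\hat\Phi(q)\le\mathbb E\,\hat\Phi\big(q_0+2t(1-X)\delta_{a\wedge b}+2tX\delta_{a\vee b}\big),$$
where $X$ is the mean of $k$ independent fair bits. Now let $k\to\infty$ and use continuity.

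*(b) Jensen's inequality holds along chains.* Write $q\preceq q'$ if $q=[a]$ and $q'=[b]$ for a random pair with $a\le b$. Any two points of the segment from $q$ to $q'$ are then comparable. By (5), $\hat\Phi$ is midpoint convex on this segment, and by continuity it is convex. If $q_1\preceq\dots\preceq q_k$, then every mixture of $q_1,\dots,q_{k-1}$ is $\preceq q_k$. Induction gives
$$\hat\Phi\Big(\sum_jt_jq_j\Big)\le\sum_jt_j\hat\Phi(q_j)$$
for all probability vectors $(t_j)$.

*(c) Quantile coupling.* Let $\nu$ be a distribution on a sublattice of $L^n$. Let $\nu^*$ be the distribution of the vector of $\tau$-quantiles of its coordinates, for $\tau$ uniform in $(0,1)$. If a continuous function $\Psi$ does not decrease under uncrossing, then $\Psi(\nu^*)\ge\Psi(\nu)$.

Indeed, consider the distributions on the sublattice that have the same one-dimensional marginals as $\nu$ and satisfy $\Psi\ge\Psi(\nu)$. They form a compact set. Take one that maximizes $\mathbb E(\sum_jx_j)^2$. Uncrossing an incomparable pair strictly increases this quantity, so the support is a chain. The only distribution on a chain with these marginals is $\nu^*$.

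Now let $\mu$ be a relaxed point with profile $p$. Sort every pattern to obtain a relaxed point $\nu$ with profile $q=\mathrm{sort}\,p$. As in [13], sorting can be done by repeatedly replacing two labelings with their minimum and maximum, so it does not increase any $\Theta_f$. It leaves each $\Delta_v$ unchanged. By (4), $\Phi(p)\le\hat\Phi(q)$.

Let $x_v^i(\tau)$ be the $\tau$-quantile of the $i$-th coordinate under $\nu_v$. Each pattern $x_v(\tau)$ is ordered. For uniform $\tau$, the distribution of $x_v(\tau)$ is $\nu_v^*$ and that of $x_f(\tau)$ is $\nu_f^*$. By (c), submodularity and (1),
$$\mathbb E\,\Theta_f(x_f(\tau))\le\langle\Theta_f,\mu_f\rangle,\qquad\mathbb E\,\Delta_v(x_v(\tau))\ge\langle\Delta_v,\mu_v\rangle.$$
The profiles $q_\tau$ of $x(\tau)$ form a finite chain. Their mean arises from $q$ by replacing each $\nu_v$ with $\nu_v^*$. Applying (a) and (c) one node at a time, and then (b), we get
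$$\hat\Phi(q)\le\hat\Phi(\mathbb E\,q_\tau)\le\mathbb E\,\hat\Phi(q_\tau).$$
Renumber the labelings of $x(\tau)$ so that $\Phi$ takes the value $\hat\Phi(q_\tau)$. This changes no other term. The expected objective is at most $J(\mu)$, so some $\tau$ gives a tuple of value at most $J(\mu)$. $\square$

**Conventions for instances with a gap.** Below we take $\lambda=1$ and use three conventions.

1. *Real data.* A gap survives small changes of the probe frequencies and of the coefficients of the terms. We may therefore use real coefficients, and give the nodes real probe weights that are nonnegative and sum to one. Auxiliary nodes have weight zero.

2. *Constraints.* A condition is *enforceable* if some sum of admissible terms vanishes when it holds and is positive when it fails, assuming the conditions enforced earlier. We add these sums with large coefficients, the earlier ones larger. Then all minimizers satisfy the conditions. The relaxed points we exhibit pay nothing for these sums. In $\Gamma_2$ we can enforce $y_v\in\{0,1\}$, $y_v=0$, $y_u=y_v$ and $y_u\le y_v$. We identify a binary pattern with a subset of $\{1,\dots,M\}$, so the last condition means $x_u\subseteq x_v$.

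3. *Equal weights.* Replace each node of weight $w$ by $1+\lceil Kw\rceil$ nodes forced to be equal, and probe every node once. For large $K$ the gap persists, by uniform continuity of $\Phi$. The reduction in Lemma 2 preserves the property that every node is probed once.

*Proof of* **Lemma 4.** Let $n_l(x)=|\{i:x^i\ge l\}|$. These counts determine $\mathrm{sort}\,x$. On $O$ they turn $\wedge$ and $\vee$ into minimum and maximum. Hence every *count term* $\sum_l\psi_l(n_l(x))$ satisfies (1) with equality, and may be used with either sign.

Count terms can fix $\mathrm{sort}\,x_v$. They can also make a node a *switch*, whose pattern is $(s,\dots,s)$ with $s\in\{0,1\}$. For a switch $s$ and integers $\alpha\le\beta$, the condition
$$n_l(x_v)=\alpha+(\beta-\alpha)s\tag{8}$$
is enforceable. To see this, expand the squared difference of the two sides. The mixed term is $-2(\beta-\alpha)\sum_iy_s^i[\![y_v^i\ge l]\!]$, which comes from a submodular pairwise potential. The other terms are count terms.

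*Suppose that (5) fails* for a random pair $(a,b)$. For each value $(a_v,b_v)$ of the pair, create a node $v$ whose weight is the probability of that value.

We first force these nodes to be ordered by a common permutation. Add binary nodes with patterns $C_1\subseteq\dots\subseteq C_{M-1}$ and $|C_k|=k$. The numbers $\rho_i=|\{k:i\in C_k\}|$ are then a permutation of $0,\dots,M-1$. By the rearrangement inequality [10], the expression
$$\sum_i(i-1)(\mathrm{sort}\,x_v)^i-\sum_i\rho_ix_v^i$$
is nonnegative, and vanishes exactly when $x_v$ is ordered according to $\rho$. Its first part is a count term. Its second part comes from the submodular potentials $-y_{C_k}y_v$. So the common order is enforceable.

Add switches $s$ and $s'$. For each $v$ and $l$, enforce (8) with $\alpha=n_l(a_v\wedge b_v)$ and $\beta=n_l(a_v\vee b_v)$. Use the switch $s$ if $n_l(a_v)\ge n_l(b_v)$, and $s'$ otherwise. The four settings of the switches then act as follows.

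| $(s,s')$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $\mathrm{sort}\,x_v$ | $a_v\wedge b_v$ | $a_v$ | $b_v$ | $a_v\vee b_v$ |

Finally, enforce $s=s'$ and add the cost $cs$, where $c=\hat\Phi([a\vee b])-\hat\Phi([a\wedge b])$. The optimum is $-\hat\Phi([a\wedge b])$.

Now average the two assignments with $(s,s')=(1,0)$ and $(0,1)$. In both, use the permutation that attains $\hat\Phi(\frac12([a]+[b]))$. On the factor enforcing $s=s'$, use instead the uniform distribution on $(0,0)$ and $(1,1)$, which has the same marginals. This relaxed point has value $c/2-\hat\Phi(\frac12([a]+[b]))$. Since (5) fails, this is below the optimum.

*Suppose that (4) fails* at $p$. For each pattern $x$ in the support of $p$, create a node of weight $p(x)$ and fix its sorted pattern to $\mathrm{sort}\,x$. Consider the level sets $\{i:x_v^i\ge l\}$ of these nodes. If they form a chain, the profile is a permutation of $\mathrm{sort}\,p$, so its diversity is below $\Phi(p)$. Thus every minimizer has two incomparable level sets. This remains true after adding any terms with sufficiently small coefficients.

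For each choice of two such nodes and a level for each, denote the two level sets by $S$ and $T$. For each $k\in\{0,\dots,M-2\}$, add a gadget with its own binary nodes $Z,Z_S,Z_T$ and its own switch $s$. Its cost is $-s$, plus large penalties for violating
$$|Z|=k+1,\qquad Z_S\subseteq Z,\quad Z_S\subseteq S,\qquad Z_T\subseteq Z,\quad Z_T\subseteq T,\qquad|Z_S|=|Z_T|=k+s.$$
If $S$ is the level set of $u$ at level $l$, the inclusion in $S$ uses the submodular potential $y_{Z_S}[\![y_u<l]\!]$, and likewise for $T$. Scale all gadgets by a small $\varepsilon>0$.

Take a minimizer, two incomparable level sets $S,T$ of it, and their gadget with $k=|S\cap T|$. The setting $s=1$ would force $Z\subseteq S\cap T$, which is impossible. So this gadget contributes at least $0$.

Choose $i\in S\setminus T$ and $j\in T\setminus S$. In the relaxation, let $Z$ be $(S\cap T)\cup\{i\}$ or $(S\cap T)\cup\{j\}$ with equal probability, and put $Z_S=Z\cap S$ and $Z_T=Z\cap T$. Each of $Z_S$ and $Z_T$ has size $k+1$ with probability $\frac12$ and size $k$ otherwise. Each can therefore be coupled, on its own factor, to a uniform switch. The gadget now contributes $-\varepsilon/2$ and nothing else changes. The instance has a gap. $\square$

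*Proof of* **Corollary 1.** The numbers $t_k$ are unchanged by sorting and renumbering, so (4) holds. The set $O$ is a chain, so $[a]+[b]=[a\wedge b]+[a\vee b]$. Hence (5) says exactly that $\hat\Phi$ is convex on segments with $q\preceq q'$. In the coordinates $t_k$ these are the segments with nonnegative direction. Convexity along all of them is equivalent to copositivity of the Hessian. $\square$

*Proof of* **Corollary 2.** A permutation invariant linear measure satisfies (4), and for it (5) is equivalent to (1).

Conversely, let $\Phi$ be concave and permutation invariant, and let (4) and (5) hold. On $\mathcal P(O)$, use the masses of the nonzero patterns as coordinates. Increasing one coordinate moves upward in $\preceq$. By fact (b) and concavity, $\Phi$ is affine in each coordinate separately. Near an interior point it is therefore a polynomial whose Hessian is negative semidefinite with zero diagonal. Such a matrix is zero, so $\Phi$ is affine on $\mathcal P(O)$.

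Put $\Delta(x)=\Phi(\delta_x)$. For any $p\in\mathcal P(D)$, concavity, invariance and (4) give
$$\Phi(p)\ge\langle\Delta,p\rangle=\langle\Delta,\mathrm{sort}\,p\rangle=\Phi(\mathrm{sort}\,p)\ge\Phi(p).$$
Thus $\Phi(p)=\langle\Delta,p\rangle$. $\square$

*Proof of* **Corollary 3.** Take one node, probe it, and enforce $y_v\in\{0,1\}$. Tuples of labelings give the point masses, while relaxed points give all of $\mathcal P(\{0,1\}^M)$. This instance has a gap, and Lemma 2 applies. $\square$

*Proof of* **Theorem 3.** The total Hamming distance is permutation invariant and satisfies (1). Every nondecreasing convex function of it therefore satisfies (4) and (5). By Theorem 2, this covers both polynomial cases.

For the remaining cases we construct a gap with potentials from $\Gamma_2$ and apply Lemma 2. We restrict all labels to $\{0,1\}$ and assume $g(0)=0$.

*Step 1: a chain of three labelings.* Take nodes $u$ and $v$ with $y_v\le y_u$. A third node, fixed to $0$, carries the remaining probe weight. The feasible labelings of $(u,v)$ are $00$, $10$ and $11$, and unary potentials can give them arbitrary energies.

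Choose one of them as the *center*, with energy $0$. Give each other labeling $z$, at distance $d_z$ from the center, the energy $(M-1)g(d_z)-\eta_z$. A tuple whose non-central members are $z_1,\dots,z_m$ then has objective
$$\sum_{i<j}\big[g(d_{z_i})+g(d_{z_j})-g(d(z_i,z_j))\big]-\sum_i\eta_{z_i}.\tag{9}$$

*Step 2: $g$ is not convex.* There are $0<\sigma<\sigma'\le1$ with $2g(\frac{\sigma+\sigma'}2)>g(\sigma)+g(\sigma')$. Give $u$ weight $\sigma$ and $v$ weight $\sigma'-\sigma$. Take the center $00$, and $\eta_z=\eta$ with $0<\eta<g(\sigma)/M$.

Each bracket in (9) is at least $g(\sigma)$, so the optimum is $-\eta$. It is attained by both $(10,00,\dots,00)$ and $(11,00,\dots,00)$. The average of these two tuples is a relaxed point of strictly smaller value. This gives a gap for every $M\ge2$.

*Step 3: $g$ is convex and not affine, and $M\ge3$.* Pick a value strictly between $g'(0)$ and $g'(1)$, and let $\sigma\in(0,1)$ be the last point where $g'$ takes it. For $\alpha>0$ put $A=g(\alpha)$, $B=g(\sigma)$ and $R=g(\alpha+\sigma)-A-B$. For small $\alpha$,
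$$\alpha+\sigma<1,\qquad0<g'(\alpha)<g'(\sigma)<g'(\alpha+\sigma),\qquad M^2|R|<B.$$
Give $u$ weight $\alpha$ and $v$ weight $\sigma$. Take the center $10$, with $\eta_{00}=A-R$ and $\eta_{11}=B-R$. For a tuple with $i$ copies of $00$ and $j$ copies of $11$, expression (9) equals a constant plus
$$A(i-1)^2+B(j-1)^2-R(i-1)(j-1).$$
Its only minimizer is $i=j=1$. Up to renumbering, the optimal tuple is thus $(11,00,10,\dots,10)$.

Let $w_{jk}=g'(d_{jk})\ge0$ at this tuple. For distinct $j,k\ge3$,
$$w_{12}=g'(\alpha+\sigma),\qquad w_{1j}=g'(\sigma),\qquad w_{2j}=g'(\alpha),\qquad w_{jk}=g'(0).$$
The degrees $c_j=\sum_{k\ne j}w_{jk}$ satisfy $c_1>c_2>c_3=\dots=c_M$.

In Step 4 we construct a gap for the linear measure $\sum_{j<k}w_{jk}d_{jk}$. Add that instance to the present one, with its energy and its probe weights multiplied by $\varepsilon$. Take the probe weight $\varepsilon$ from the fixed node. For small $\varepsilon$, every minimizer uses the tuple above on $(u,v)$, up to renumbering. Given this tuple, the objective is a constant, plus $\varepsilon$ times the objective of the linear instance, plus $o(\varepsilon)$. This holds uniformly over tuples and relaxed points of the added part. The gap therefore persists.

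*Step 4: a gap for the linear measure.* A node of weight $1$ with pattern $S$ earns $\Delta(S)=\sum_{j\in S,\,k\notin S}w_{jk}$. By linearity we may use arbitrary nonnegative weights and normalize the whole objective at the end. With a unary potential, such a node has cost
$$\varphi_h(S)=h|S|-\Delta(S)=\sum_{j\in S}(h-c_j)+2\sum_{\{j,k\}\subseteq S}w_{jk}.$$
For $c_2<h<c_1$, the only minimizer of $\varphi_h$ is $\{1\}$. A node of large weight therefore enforces this pattern. Since $\Delta$ is invariant under complementation, we can also enforce the complement of $\{1\}$.

For $c_3<h<c_2$, the only minimizer among subsets of that complement is $\{2\}$. So we can enforce $\{2\}$ and, symmetrically, its complement. Inclusions in these four patterns give auxiliary nodes
$$Z_1\subseteq\{1\},\qquad Z_2\subseteq\{2\},\qquad Z_3\subseteq\{3,\dots,M\}.$$

Now fix $h>c_1$, so that $\varphi_h$ is increasing. For $1\le a<b\le3$, add a node $U_{ab}$ of weight $1$ and cost $\varphi_h$, and enforce $Z_a\subseteq U_{ab}$ and $Z_b\subseteq U_{ab}$. Fix $0<\eta<g'(\alpha)$. Give $Z_a$ the cost $-\rho_a|Z_a|$, and choose $\rho_a$ so that
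$$\psi_a(Z)=2\varphi_h(Z)-\rho_a|Z|$$
has minimum $-\eta$ over the nonempty sets admissible for $Z_a$. Let $T_a$ attain this minimum.

For given $Z_1,Z_2,Z_3$, the best choice is $U_{ab}=Z_a\cup Z_b$. Up to a constant, the objective is then
$$\sum_a\psi_a(Z_a)+2\sum_{a<b}\ \sum_{j\in Z_a,\,k\in Z_b}w_{jk}.$$
If at least two of the $Z_a$ are nonempty, this is at least $-3\eta+2g'(\alpha)>-\eta$. The optimum is therefore $-\eta$.

In the relaxation, let $Z_a$ be uniform on $\{\emptyset,T_a\}$, and let $U_{ab}$ be uniform on $\{T_a,T_b\}$. On the factor joining $Z_a$ and $U_{ab}$, use the pairs $(T_a,T_a)$ and $(\emptyset,T_b)$ with equal probability, and symmetrically for $Z_b$. All inclusions hold, and the value is $\frac12\sum_a\psi_a(T_a)=-\frac32\eta<-\eta$. This is the required gap. $\square$
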